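# Minimal Reachability Is Approximable on Two-Dimensional Periodic Networks and on Bounded-Degree Abelian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the choice of the fewest nodes to actuate so that one prescribed state transfer of an $n$-state linear system becomes feasible. For general systems, the problem is known to resist approximation. We show that translation symmetry removes this obstacle in two settings, for exact transfers with unconstrained inputs. For every fixed finite-range periodic rule on a two-dimensional square torus, with any number of states per cell, a deterministic polynomial-time algorithm attains the ratio $O(\log n)$. For scalar translation-invariant networks of bounded degree on arbitrary finite abelian groups, the ratio is polylogarithmic, and the optimum is within this factor of a count of eigenvectors with disjoint supports. On the other hand, unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time approximation scheme even for the discrete heat equation on the square torus.

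## I. Introduction

Many large systems are built by repeating one component in a regular pattern [5]. Their design raises questions such as:

- *(Diffusion)* At how many points must a discretized plate be heated or cooled to produce a given temperature profile?
- *(Vibration)* How many masses of a periodic structure must be forced to cancel a given oscillation?
- *(Formations)* How many agents of a regular array must be steered to reach a given configuration?

Each is an instance of the following problem.

> **Minimal Reachability Problem.** Given a linear system, an initial state and a final state, find a smallest set of nodes whose actuation makes the transfer between the two states feasible.

The problem was introduced in [2], where a logarithmic guarantee was claimed for a greedy algorithm. Jadbabaie, Olshevsky, Pappas and Tzoumas [1] refuted the lemma behind that claim. They also proved that the ratio $2^{\log^{1-\delta}n}$ is unattainable for every $\delta\in(0,1)$, unless NP has randomized quasi-polynomial algorithms. Minimal controllability, in contrast, has an $O(\log n)$-approximation [3]; see the survey [4]. The authors of [1] asked which properties of the system matrix make minimal reachability approximable.

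Lattices are a natural test of this question, because controllability can be very expensive on them. The heat equation on a square torus of even side has an eigenvalue of multiplicity $2\sqrt n-2$, so controllability needs at least that many actuators. A lattice with a flat band, such as the kagome lattice, needs $\Omega(n)$. A particular transfer may need only one. We show that nearly all of this saving can be realized efficiently. In each result, every node may be actuated, the transfer is exact, and the input energy is unrestricted.

> **Contribution 1.** For every fixed finite-range periodic rule on a two-dimensional square torus, minimal reachability has a polynomial-time $O(\log n)$-approximation. The rule may be directed or non-diagonalizable, and it may have flat bands.

> **Contribution 2.** For scalar translation-invariant networks of bounded degree on finite abelian groups, minimal reachability has a polynomial-time polylogarithmic approximation. The guarantee does not depend on the weights, and it comes with an explicit lower bound on the optimum.

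> **Contribution 3.** For some $\epsilon>0$, approximation within $1+\epsilon$ is NP-hard for the heat equation on the square torus.

We know of no earlier polylogarithmic guarantee for these networks. Work on lattices has characterized controllability of grid Laplacians [6] and studied input placement for control energy [7]. The closest algorithmic work concerns quantum codes. Haah [8] describes translation-invariant codes by matrices of Laurent polynomials. Gu, Wang and Kubica [9] give an approximation scheme for decoding two-dimensional topological codes, in which point charges are joined by strings. We borrow that picture to treat flat bands.

The additional difficulties here are eigenvectors that extend along entire lines, and the need to serve all eigenvalues with one actuator set. To handle the lines, we dilate the switching patterns of discrete tomography [10]. Contribution 3 embeds a fixed-charge transportation problem, whose APX-hardness under randomized reductions is due to Chen, Li and Liang [11].

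Section II formalizes the problem. Section III gives a lower bound on the optimum and shows that it is not exact. Section IV states the results, Section V proves them, and Section VI concludes.

## II. Minimal Reachability Problem

**System.** For $S\subseteq\{1,\dots,n\}$, let $\mathbb I(S)$ be the diagonal matrix with ones in the positions of $S$ and zeros elsewhere. We study

$$\dot x(t)=Ax(t)+\mathbb I(S)u(t),\qquad x(t)\in\mathbb R^n. \qquad\blacktriangleleft$$

The transfer from $x(t_0)=x_0$ to $x(t_1)=x_1$, where $t_1>t_0$, is feasible exactly when $v=x_1-e^{A(t_1-t_0)}x_0$ lies in

$$\mathcal C(S)=\operatorname{Range}[\mathbb I(S),A\mathbb I(S),\dots,A^{n-1}\mathbb I(S)].$$

**Problem 1 (Minimal Reachability).** Given a rational matrix $A$ and a rational vector $v\ne0$, minimize $|S|$ subject to $v\in\mathcal C(S)$. We denote the minimum by $\mathrm{OPT}$.

For transfers from the origin, $v=x_1$. For transfers to the origin, we may take $v=x_0$, since $\mathcal C(S)$ is $A$-invariant.

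**Definition 1 (Two-dimensional periodic network).** A *rule* is a family of rational $m\times m$ matrices $A_g$, $g\in\mathbb Z^2$, of which finitely many are nonzero. For each $L\ge2$, it defines the matrix

$$(Ax)_p=\sum_gA_gx_{p-g},\qquad x_p\in\mathbb R^m,\quad p\in\mathbb Z_L^2.$$

We call $p$ a *cell*. Each cell contains $m$ nodes, so $n=mL^2$. $\blacktriangleleft$

**Definition 2 (Abelian network).** An *abelian network of degree $r$* consists of an abelian group $G$ of order $n$, elements $g_1,\dots,g_r\in G$, and rational weights $a_1,\dots,a_r$. Its matrix is

$$(Ax)_p=\sum_{i=1}^ra_ix_{p-g_i},\qquad x_p\in\mathbb R,\quad p\in G.\qquad\blacktriangleleft$$

We identify a state $x$ with the formal sum $\sum_p x_pz^p$. The matrix of an abelian network is then multiplication by $a=\sum_i a_iz^{g_i}$. For a character $\chi$ of $G$, we write $\chi(x)=\sum_p\chi(p)x_p$. Thus $\chi$ is a left eigenvector with eigenvalue $\chi(a)$. Logarithms are to base $2$ unless stated otherwise.

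## III. A Lower Bound from Confined Eigenvectors

If a left eigenvector $F$ vanishes on $S$, then it annihilates $\mathcal C(S)$. Hence, whenever $F^\top v\neq0$, every feasible set meets the support of $F$.

**Definition 3 (Forced cosets).** For an abelian network, put $g_0=0$. Let $\mathcal H$ be the family of subgroups generated by subsets of $\{g_i-g_j:0\le i,j\le r\}$. A coset $c$ of $H\in\mathcal H$ is *forced* if, for some character $\chi$, the vector $F=\chi\mathbf 1_c$ is a left eigenvector of $A$ with $F^\top v\ne0$. Let $\kappa$ be the largest number of forced cosets of a single $H\in\mathcal H$. $\blacktriangleleft$

The cosets of a subgroup are disjoint, so $\kappa\le\mathrm{OPT}$. This bound can fall short by a logarithmic factor.

**Example 1.** Let $p\ge5$ be prime, let $G=\mathbb Z_p^2$, and take

$$a=(1-z_1)(1-z_2)(1-z_1^{-1}z_2^{-1}),\qquad v=\frac{1-z_1}{p}\sum_{j=0}^{p-1}z_2^j.$$

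This network has degree six. We show that $\kappa=2$ and $\mathrm{OPT}\ge\log_3n$.

Since $Av=0$, only the eigenvalue $0$ can force a coset. Its characters form the union of three subgroups of order $p$, and this union contains no other coset of a nontrivial subgroup. Thus the only relevant eigenvectors $\chi\mathbf 1_c$ with $c\neq G$ are multiples of the indicators of the lines on which $i$, $j$, or $i-j$ is constant. The sum of $v$ is $1$ on the line $i=0$, is $-1$ on the line $i=1$, and is zero on all the other such lines. Hence $\kappa=2$.

If $v\in\mathcal C(S)$, some $y$ supported in $S$ has these same line sums. They form an integer linear system with three ones in each column. By Cramer's rule and Hadamard's inequality, used as in [12], it has a solution with common denominator at most $3^{|S|/2}$. If this were less than $p$, reduction modulo $p$ would give

$$0=\sum_{i,j}y_{ij}\,i-\sum_{i,j}y_{ij}\,j-\sum_{i,j}y_{ij}\,(i-j)=-1.$$

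Therefore $3^{|S|}\ge p^2=n$. $\blacktriangleleft$

## IV. Approximability of Minimal Reachability

**Theorem 1 (Two-dimensional periodic networks).** *For every rule, there are a constant $C$ and a deterministic polynomial-time algorithm that, given $L$ and $v$, returns a set $S$ with*

$$v\in\mathcal C(S),\qquad |S|\le C\log n\cdot\mathrm{OPT}.$$

**Theorem 2 (Abelian networks).** *For every $r$, there are a constant $c_r$ and a deterministic polynomial-time algorithm with the following property. Given $v$ and an abelian network of degree $r$ with $n\ge4$ nodes, it computes $\kappa$ and returns a set $S$ with*

$$v\in\mathcal C(S),\qquad \kappa\le\mathrm{OPT}\le|S|\le(\log n)^{c_r}\,\kappa.$$

**Theorem 3 (Hardness for the heat equation).** *There is $\epsilon>0$ such that it is NP-hard to approximate Problem 1 within $1+\epsilon$ for the matrices*

$$(Ax)_{i,j}=x_{i+1,j}+x_{i-1,j}+x_{i,j+1}+x_{i,j-1}-4x_{i,j},\qquad (i,j)\in\mathbb Z_L^2.$$

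Theorem 2 is an approximate min–max relation. A transfer needs many actuators only if many eigenvectors with disjoint supports each demand one. By Example 1, one cannot take $c_r<1$ for $r=6$.

**Remark 1 (Several transfers).** The approximation ratios extend to any list of targets $v_1,\dots,v_T$. If some $v_i\notin\mathcal C(S)$, an integer annihilator of $\mathcal C(S)$ of polynomial bit length witnesses this. By Cauchy's root bound, the vector $\sum_iM^iv_i$ also lies outside $\mathcal C(S)$, for one integer $M$ of polynomial bit length that is independent of $S$. It therefore suffices to reach this single vector. $\blacktriangleleft$

**Remark 2 (Grids with boundary).** The polylogarithmic ratio also holds for Laplacians of rectangular grid graphs in any fixed dimension $d$. The logarithmic ratio holds for square grid graphs. Indeed, reflection folds a torus with doubled sides onto the grid. Its pullback $J$ satisfies $A_{\rm torus}J=JA_{\rm grid}$, $J^\top A_{\rm torus}=A_{\rm grid}J^\top$, and $J^\top J=2^dI$. Feasible sets for $v$ therefore unfold to feasible sets for $Jv$, and feasible sets for $Jv$ fold to feasible sets for $v$. The loss is at most $2^d$. $\blacktriangleleft$

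## V. Proofs of the Main Results

We work over the field $\mathbb K$ of algebraic numbers. Each computation below takes place in a bounded-degree extension of a cyclotomic field of degree at most $n$, where linear algebra and factoring take polynomial time [13].

### A. Three lemmas

The first lemma separates the eigenvalues.

**Lemma 1.** *Suppose the Jordan blocks of $A$ have size at most $m$, and put $P_\lambda=(A-\lambda I)^m$.*

*(a) If every eigenvalue $\lambda$ has a vector $y_\lambda$ supported in $S$ with $v-y_\lambda\in\operatorname{Range}P_\lambda$, then $v\in\mathcal C(S)$.*

*(b) If $v\in\mathcal C(S)$, then for each $\lambda$ there are $y_0,\dots,y_{m-1}$ supported in $S$ with $v-\sum_iA^iy_i\in\operatorname{Range}P_\lambda$.*

*Proof.* The spectral projector for $\lambda$ is a polynomial in $A$ that annihilates $\operatorname{Range}P_\lambda$. In (a), the projections of the $y_\lambda$ therefore sum to $v$, and we take real parts. For (b), reduce the powers of $A$ in a representation of $v$ modulo $(A-\lambda I)^m$. $\square$

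The second lemma describes the possible eigenspaces. It rests on a theorem of Evertse [14]: for nonzero complex $b_1,\dots,b_q$, the equation $\sum_i b_i\zeta_i=1$ has at most $(q+1)^{3(q+1)^2}$ solutions in roots of unity for which no nonempty subsum vanishes. The following consequence is standard.

**Lemma 2.** *Let $f=\sum_{i=1}^qb_iz^{g_i}$, with the $g_i$ in a finitely generated abelian group. The finite-order characters with $\chi(f)=0$ form a union of $O_q(1)$ sets of the form $\{\chi:\chi|_H=\chi_0|_H\}$. Each $H$ is generated by some of the differences $g_i-g_j$.*

*Proof.* Discard zero coefficients. Given a solution $\chi$, partition the terms $b_i\chi(g_i)$ into minimal vanishing subsums. Divide each subsum by one of its terms. Evertse's theorem leaves $O_q(1)$ possibilities for the partition and for the ratios $\chi(g_i-g_j)$ within its blocks. Every character with the same ratios is again a solution. $\square$

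The third lemma supplies the logarithm. Its index sets do not depend on the coefficients of the polynomials involved.

**Lemma 3 (Doubling).** *Fix $d\ge1$. For $L\ge2$ and $0\le j<L$, one can compute a set $\Pi_d(j)$ of $O_d(\log L)$ pairs of integers $a\ge0$, $b\ge1$, with the following property.*

*Let $p_1,p_2,\dots$ be monic polynomials of degree $d$ such that $p_1(X)$ divides every $p_b(X^b)$. Suppose $w=\sum_{j<L}w_jX^j$ is a multiple of $p_1$ in $\mathbb K[X]/(X^L-1)$. Then, in this ring,*

$$w\in\operatorname{span}\Big\{X^ap_b(X^b):(a,b)\in\bigcup_{j:\,w_j\ne0}\Pi_d(j)\Big\}.$$

*Proof.* Say that a set of pairs *reduces* the exponent $N$ if, for every choice of the $p_b$, the monomial $X^N$ is a combination of the corresponding $X^ap_b(X^b)$ and of $1,\dots,X^{d-1}$. The pair $(a,b)$ reduces $a+db$ once $a,a+b,\dots,a+(d-1)b$ are reduced.

Put $Y_b=\{ib+e:0\le i,e\le d\}$. The pairs $(a,1)$ with $0\le a\le d$ reduce $Y_1$. Suppose $Y_b$ is reduced. Add the pairs $(ib+e,1)$ and $(ib+e,b)$ for $0\le i,e\le2d$. The former extend the range of $e$ to $2d$, and the latter then extend the range of $i$ to $2d$. Both $Y_{2b}$ and $Y_{2b+1}$ are now reduced. Following the binary digits of $N\geq1$, we reduce $N\in Y_N$ with $O_d(\log 2N)$ pairs.

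Let $\Pi_d(j)$ reduce $j$ and $L,\dots,L+d-1$. By hypothesis, there is a polynomial $w'$ of degree less than $d$ such that $p_1$ divides $w-(X^L-1)w'$ in $\mathbb K[X]$. For $w\ne0$, the stated pairs reduce all monomials of this polynomial. The remainder has degree less than $d$ and is divisible by $p_1$, so it is zero. $\square$

### B. Sketch of the proofs

By Lemma 1, we need a sparse substitute for $v$ at each eigenvalue. Apart from flat bands, Lemma 2 turns this into the task of matching weighted sums along lines, or cosets, in boundedly many directions.

A first attempt is to actuate one node on each line whose sum is nonzero. Example 1 shows that this fails: each node also disturbs the lines through it in the other directions. We therefore use patterns of boundedly many nodes whose sums vanish in all directions but one. By Lemma 3, logarithmically many dilated patterns suffice per line. Their positions do not depend on the eigenvalue, so the same actuators serve all these eigenvalues at once.

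Flat bands need an additional step, based on a Steiner-type forest. In higher dimensions, a determinant identity produces the patterns.

### C. Proof of Theorem 1

Let $R=\mathbb K[z_1^{\pm1},z_2^{\pm1}]$ and $R_L=R/(z_1^L-1,z_2^L-1)$. Let $\mathbb U$ be the set of pairs of $L$-th roots of unity. For a matrix $P$ over $R$, write $y\equiv_Py'$ if $y-y'$ is in the range of $P$ over $R_L$. By Fourier inversion, this means that

$$(y-y')(\xi)\in\operatorname{Range}P(\xi)\quad\text{for every }\xi\in\mathbb U.\tag{1}$$

Distances between cells are in the maximum norm. For each primitive $h\in\mathbb Z^2$, fix $h'$ such that $h,h'$ is a basis, and put $\ell_h(ih+jh')=j$. The fibers of $\ell_h:\mathbb Z_L^2\to\mathbb Z_L$ are the lines of direction $h$.

**Proposition 1.** *Let $P$ be a matrix over $R$ of full row rank $\mu$, whose dimensions and exponents are bounded in absolute value by $D$. There are a finite set $\mathcal D$ of primitive vectors, depending only on $D$, and sets $\mathcal N_0$ and $\mathcal N_h(j)$, for $h\in\mathcal D$ and $j\in\mathbb Z_L$. Each of these sets has $O(\log L)$ cells and is otherwise independent of $P$.*

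*There is also a linear map $\Phi$ on $R_L^\mu$ whose output coordinates carry labels $(h,j)$, each label being used $O(1)$ times, such that:*

*(a) $y\equiv_Py'$ implies $\Phi y=\Phi y'$.*

*(b) A coordinate labelled $(h,j)$ depends only on cells $p$ with $\ell_h(p)$ within $O(1)$ of $j$.*

*(c) Every $y$ satisfies $y\equiv_Py'$ for some $y'$ supported in the union of $\mathcal N_0$ and the sets $\mathcal N_h(j)$ indexed by the labels of the nonzero coordinates of $\Phi y$.*

*All constants depend only on $D$, and the constructions take polynomial time.*

*Proof.* **Curves.** Let $f$ be a nonzero maximal minor of $P$, and apply Lemma 2 in $\mathbb Z^2$. The subgroup $H=0$ cannot occur, because $f\ne0$. Subgroups of rank two have bounded index and contribute boundedly many points. Subgroups of rank one contribute boundedly many curves. So, with $O(1)$ exceptions, the zeros of $f$ in $\mathbb U$ lie on $O(1)$ distinct curves

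$$\Gamma_i=\{\xi:\xi^{h_i}=\zeta_i\},\qquad h_i\in\mathcal D,\quad\zeta_i^L=1.$$

Here $\mathcal D$ depends only on $D$, and we choose it to have no two parallel members. The curves are found by testing which binomials $z^h-\zeta$ divide $f$.

Restriction to $\Gamma_i$ means substituting $z^{h_i}=\zeta_i$ and $z^{h_i'}=X$. It maps $R_L$ onto $\mathbb K[X]/(X^L-1)$. Euclid's algorithm gives an invertible matrix $U_i$ over $\mathbb K[X^{\pm1}]$ that brings $P|_{\Gamma_i}$ to row echelon form. The exponents in $U_i^{\pm1}$ are bounded. Let $\Phi_i$ consist of the rows of $U_i$ that produce zero rows, and let $\Psi_i$ consist of the matching columns of $U_i^{-1}$. Then

$$\Phi_iP|_{\Gamma_i}=0,\qquad\Phi_i\Psi_i=I.$$

Moreover, $\ker\Phi_i=\operatorname{Range}P$ at every point of $\Gamma_i$ where no pivot vanishes.

Define $\Phi y=(\Phi_i\,y|_{\Gamma_i})_i$, and give the coefficients of $X^j$ in the $i$-th block the label $(h_i,j)$. Properties (a) and (b) follow.

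**Patterns.** Call $\xi\in\mathbb U$ *exceptional* if it is $(1,1)$, or a zero of $f$ on none of the curves, or a point of a curve at which a pivot vanishes. There are $O(1)$ such points. Let $c>0$ be a fixed common multiple of the nonzero numbers $\ell_h(\bar h)$, for $h,\bar h\in\mathcal D$. For $b\ge1$, let $g_{i,b}$ be the product of the following factors:

- $z^{h_i}-\zeta_l$, for each $l\ne i$ with $h_l=h_i$;
- $(z^{h_l}/\zeta_l)^{bc/\ell_{h_i}(h_l)}-1$, for each $l$ with $h_l\ne h_i$;
- $z^{bch_i'}-\xi^{bch_i'}$, for each exceptional $\xi$.

This product vanishes on the other curves and at the exceptional points. On $\Gamma_i$, factors of the first kind are nonzero constants. Each remaining factor is a nonzero multiple of $X^{bc}-\theta^b$, with $\theta$ independent of $b$. After rescaling $g_{i,b}$, we have

$$g_{i,b}|_{\Gamma_i}=p_{i,b}(X^b),\qquad p_{i,b}(X)=\prod_\theta(X^c-\theta^b).$$

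For each $i$, these polynomials satisfy the hypotheses of Lemma 3, with a bounded degree $d\geq1$.

**Representation.** Let $Z\subseteq\mathbb U$ consist of the exceptional points and the zeros of each $g_{i,1}$ on $\Gamma_i$. Then $|Z|=O(1)$. By interpolation, some $y_0$ supported in $[0,|Z|]^2$ agrees with $y$ at every $\xi\in Z$. Put $w=y-y_0$.

Each entry of $\Phi_i\,w|_{\Gamma_i}$ vanishes at the common roots of $p_{i,1}$ and $X^L-1$. It is therefore a multiple of $p_{i,1}$ modulo the squarefree polynomial $X^L-1$. Lemma 3 gives constant vectors $\gamma_{i,a,b}$ with

$$\Phi_i\,w|_{\Gamma_i}=\sum_{a,b}X^ap_{i,b}(X^b)\gamma_{i,a,b}.$$

Set

$$y_i=\sum_{a,b}z^{ah_i'}g_{i,b}\,\Psi_i(z^{h_i'})\gamma_{i,a,b}.$$

The residual $w-\sum_{i\ge1}y_i$ vanishes at the exceptional points and is annihilated by $\Phi_i$ on $\Gamma_i$. At all other points, $P(\xi)$ is onto. By (1), $y\equiv_Py_0+\sum_{i\geq1}y_i$.

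Finally, for a sufficiently large constant $C'$, let

$$\mathcal N_h(j)=\big\{ah'+be+e':\ (a,b)\in\Pi_d(j),\ 1\le d\le C',\ \|e\|_\infty,\|e'\|_\infty\le C'\big\}.$$

Let $\mathcal N_0$ be the union of $[0,C']^2$ and all $\mathcal N_h(j)$ with $j$ within $C'$ of $0$. By (b), $\Phi w$ and $\Phi y$ differ only at such labels. This proves (c). $\square$

We next treat matrices whose determinant vanishes identically.

**Proposition 2.** *Fix an $m\times m$ matrix $P$ over $R$ with $\det P=0$. There is a polynomial-time algorithm that, given a rational $v\in R_L^m$, finds $y\equiv_Pv$ with the following guarantee. If some $y^*\equiv_Pv$ is supported on at most $k$ cells, where $k\ge1$, then $y$ is supported on $O(k\log L)$ cells.*

*Proof.* If $P=0$, return $v$. Assume $P\ne0$.

**Two fixed matrices.** The ring $R$ has global dimension two, so the kernel of any matrix over $R$ is projective. By Swan's theorem [15], finitely generated projective $R$-modules are free. Let the rows of $K$ be a basis of the left kernel of $P$, and let the columns of $E$ be a basis of $\ker K$. Then $P=EP_0$, where $P_0$ has full row rank. Let $\Phi$ be the map of Proposition 1 for $P_0$.

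The maximal minors of $K$ have no common irreducible factor $f$. Otherwise $cK=fc'$ for some row vector $c$ not divisible by $f$. Since $c'P=0$, we could write $c'=c''K$, which gives the contradiction $c=fc''$. The same argument applies to $E$. In two variables, polynomials with no common factor have finitely many common zeros. Consequently:

- $E(\xi)$ is injective for all but $O(1)$ points $\xi$.
- The cokernel $Q$ of $K$, which is annihilated by the maximal minors, is finite-dimensional. In particular, it is annihilated by polynomials $q_1(z_1)$ and $q_2(z_2)$ with nonzero constant terms.

Let $\rho\ge1$ be an integer bounding the exponents in $K$.

**Claim 1.** *If $\sigma\in KR^m$ is supported on a finite connected set $Y\subset\mathbb Z^2$, then $\sigma=Ky$ for some $y$ supported within $O(1)$ of $Y$.*

Let $d$ bound the degrees of $q_1,q_2$, and put $W_p=p+[0,d]^2$. Suppose $p$ and $p'$ are adjacent. A vector supported on $W_p$ can be moved into $W_{p'}$ by clearing one boundary row or column. To do so, subtract translates of $q_1$ or $q_2$ times constant vectors. These are images under $K$ of vectors supported within $O(1)$ of $p$.

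Move $\sigma$ in this way along a spanning tree of $Y$ to the root. Up to translation, the remainder lies in the fixed finite-dimensional space of elements of $KR^m$ supported on $W_0$. Fixed preimages of a basis of this space prove the claim.

**Claim 2.** *Suppose we are given $\sigma=Ky$, where the unknown $y\in R^m$ is supported on $k'$ cells within $O(1)$ of a known square of side $L$. Then we can find $y_1$ on $O(k')$ cells with $Ky_1=\sigma$.*

Consider the grid graph on a slightly larger square. Call a vertex set $Y$ *neutral* if $\sigma|_Y$ is zero in $Q$. This can be tested in polynomial time, since $z_1,z_2$ act on $Q$ by fixed matrices. The whole vertex set is neutral, and neutral sets are closed under complements and disjoint unions.

For any such family, the Goemans–Williamson algorithm [16] finds in polynomial time a forest whose components are all neutral, with at most twice the minimum number of edges. The $\rho$-neighborhood of $\operatorname{supp}y$ has $O(k')$ cells, contains $\operatorname{supp}\sigma$, and has neutral components. So the algorithm returns $O(k')$ edges. Apply Claim 1 to the components that meet $\operatorname{supp}\sigma$.

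**Cutting the torus.** For an $L\times L$ square $\Omega\subset\mathbb Z^2$, let a tilde denote the lift supported in $\Omega$. Since $Kv=Ky^*$ on the torus, $K\tilde v$ and $K\tilde y^*$ agree on the *interior* of $\Omega$, meaning its cells at distance more than $\rho$ from the complement. We show how to find $y_1$ on $O(k)$ cells for which some $w^*$ satisfies

$$Ew^*\equiv_Pv-y_1,\qquad\Phi w^*\text{ has }O(k)\text{ nonzero coordinates}.\tag{2}$$

*Case 1: $k\le L/(4\rho+1)$.* The vector $y^*$ has $4\rho$ consecutive empty rows and $4\rho$ consecutive empty columns. Cut the torus in their middles. Then $K\tilde y^*$ equals the restriction of $K\tilde v$ to the interior. Claim 2 gives $y_1$ on $O(k)$ cells with $K(\tilde y^*-y_1)=0$.

Split $\tilde y^*-y_1$ into clusters by joining cells at distance at most $2\rho$. Each cluster $e$ satisfies $Ke=0$, so $e=Ew_e$. A cluster of $k_e$ cells lies in a square of side $O(k_e)$. By Cramer's rule, a fixed nonzero maximal minor of $E$ times $w_e$ equals a fixed matrix times $e$. Extreme exponents add under multiplication, so $w_e$ lies within $O(1)$ of that square.

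Hence $w^*=\sum_ew_e$ meets only $O(k)$ lines in each direction of $\mathcal D$. Proposition 1(b) gives (2).

*Case 2: $k>L/(4\rho+1)$.* Take any $\Omega$. The vector $K(\tilde v-\tilde y^*)$ is supported on a connected frame of $O(L)=O(k)$ cells. By Claim 1, $K\tilde v$ has a preimage on $O(k)$ cells near $\Omega$. Claim 2 finds such a preimage $y_1$, and $\tilde v-y_1=Ew^*$ for some $w^*$. Now (2) holds because $\Phi$ has only $O(L)$ coordinates.

**Completing the solution.** Consider the affine space $\mathcal W=\{w:Ew\equiv_Pv-y_1\}$. At every $\xi$ where $E(\xi)$ is injective, the difference of two members of $\mathcal W$ lies in $\operatorname{Range}P_0(\xi)$. By (1) and Proposition 1(a), the affine space $\Phi(\mathcal W)$ has bounded dimension $d'$.

A sparsest member of this space is determined by its zero coordinates; otherwise, moving along a line would create another zero. It is therefore determined by at most $d'$ of them, and can be found by enumeration. By (2), it has $O(k)$ nonzero coordinates. Take a preimage $w\in\mathcal W$. Proposition 1(c) gives $w'\equiv_{P_0}w$ on $O(k\log L)$ cells. Then $y=y_1+Ew'$ is as required.

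The algorithm tries both cases for all $L^2$ cuts. It discards trials in which $\sigma\notin KR^m$ or $\mathcal W=\emptyset$, and returns the sparsest result. $\square$

*Proof of Theorem 1.* Put $A(z)=\sum_gA_gz^g$. The Fourier transform splits $A$ into the $m\times m$ blocks $A(\xi)$, so Lemma 1 applies with $P_\lambda=(A(z)-\lambda I)^m$. The exponents of these matrices are bounded independently of $\lambda$.

Let $S^*$ be the set of cells used by an optimal solution. By Lemma 1(b), for each $\lambda$ there is $y_\lambda^*\equiv_{P_\lambda}v$ supported within $O(1)$ of $S^*$.

For each eigenvalue with $\det P_\lambda\ne0$ in $R$, take the map $\Phi$ of Proposition 1 and collect the labels of the nonzero coordinates of $\Phi v$. Since $\Phi v=\Phi y_\lambda^*$, every collected label $(h,j)$ has $j$ within $O(1)$ of $\ell_h(S^*)$. Thus only $O(\mathrm{OPT})$ distinct labels occur over all these eigenvalues together. Actuate all nodes in $\mathcal N_0$ and in the corresponding sets $\mathcal N_h(j)$.

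At most $m$ eigenvalues have $\det P_\lambda=0$ in $R$; these are the flat bands. For each, also actuate the support returned by Proposition 2. In total, $O(\mathrm{OPT}\log L)$ nodes are actuated, and Lemma 1(a) shows that $v$ is reachable. $\square$

### D. Proof of Theorem 2

Now let $R=\mathbb K[G]$. Fix subgroups $H_1,\dots,H_s$, with $s$ bounded, and let the characters $\chi_1,\dots,\chi_s$ vary. Let $I_j$ be the ideal generated by the elements $\chi_j(h)^{-1}z^h-1$, $h\in H_j$. It consists of the elements annihilated by every character that agrees with $\chi_j$ on $H_j$. The quotient map $\pi_j:R\to R/I_j$ has one coordinate for each coset $c$ of $H_j$, namely

$$(\pi_jy)_c=\sum_{g\in c}\chi_j(g)y_g.\tag{3}$$

All spaces below have coordinates indexed independently of the characters. Call a linear map between them *sparse* if each input index has a list of $(\log n)^{O(1)}$ output indices that contains the support of its image **for every choice of the characters**. The lists must be computable in polynomial time. Sparsity is preserved by compositions of boundedly many maps and by linear combinations of polylogarithmically many.

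**Proposition 3.** *There is a sparse map $\Sigma:\bigoplus_jR/I_j\to R$ such that, for every $v\in R$,*

$$\Sigma(\pi_1v,\dots,\pi_sv)-v\in I_1\cap\dots\cap I_s.$$

We first prove a filling lemma. Put $M=R/I_s$. For $J\subseteq\{1,\dots,s-1\}$, regard $H_J=\prod_{j\in J}H_j$ as a subgroup of $\prod_{j<s}H_j$. For $h\in H_J$, put

$$\tau_j(h)=\chi_j(h_j)^{-1}z^{h_j},\qquad\tau(h)=\prod_{j<s}\tau_j(h).$$

Let $C_q(J)$ be the quotient of $M\otimes\mathbb K[H_J^{q+1}]$ by the relations

$$f\otimes(h+h^0,\dots,h+h^q)=\tau(h)f\otimes(h^0,\dots,h^q).$$

Its coordinates are indexed by the orbits of $H_J$ on $(G/H_s)\times H_J^{q+1}$. The boundary $\partial$ is the alternating sum of the omissions of one entry. Thus $C_0(J)=M$ and $\partial C_1(\{j\})=I_jM$.

**Lemma 4 (Filling).** *For bounded $q$, there is a sparse map $\beta:C_q(J)\to C_{q+1}(J)$ such that $\partial\beta c=c$ for every cycle $c$ if $q\ge1$, and for every boundary $c$ if $q=0$.*

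The proof compares multiplication maps through natural homotopies, a device familiar from the Breen–Deligne resolution [17].

*Proof.* Write $\alpha\simeq\alpha'$ if $\alpha-\alpha'=\partial\eta+\eta\partial$ in degrees at most $q$, with $\eta$ sparse.

The group $H_J$ permutes the coordinate axes of $M$. Their common stabilizer is $\Delta=\{h:\sum_jh_j\in H_s\}$, which acts by a character $\psi$. Choosing one axis in each orbit splits the complex into copies of a single complex. The latter is spanned by tuples $(h^0,\dots,h^i)$, where simultaneous translation by $\delta\in\Delta$ acts as multiplication by $\psi(\delta)$.

If $\alpha:H_J\to H_J$ commutes with translations by $\Delta$, the prism operator

$$(h^0,\dots,h^i)\longmapsto\sum_{l=0}^i(-1)^l(h^0,\dots,h^l,\alpha h^l,\dots,\alpha h^i)$$

shows that $\alpha\simeq\mathrm{id}$.

Suppose $\psi\ne1$. A fixed generating set of $\Delta$ of size $O(\log n)$ contains some $\delta$ with $\psi(\delta)\ne1$. Translation by $\delta$ gives $\psi(\delta)\,\mathrm{id}\simeq\mathrm{id}$. Hence $\mathrm{id}\simeq0$, which suffices.

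Suppose $\psi=1$. Subtracting fixed coset representatives gives a map $\alpha:H_J\to\Delta$ that commutes with translations by $\Delta$. It maps our complex into the bar complex $B(\Delta)$, spanned by tuples in $\Delta$ modulo simultaneous translation. On $B(\Delta)$, let $[a]$ multiply every entry by $a$. We claim that $[1]\simeq[0]$.

Put $d=q+1$. The Eilenberg–Zilber theorem [18] provides chain maps

$$B(\Delta^{d+1})\xrightarrow{F}B(\Delta)^{\otimes(d+1)}\xrightarrow{F'}B(\Delta^{d+1})$$

and a homotopy from $F'F$ to the identity, all natural in the factors. By naturality, in each degree they are fixed finite expressions in face and degeneracy operators. They are therefore sparse.

Number the factors $0,\dots,d$. Let $\varepsilon_i$ set factor $i$ to zero, and put $\Theta=\prod_{i=1}^d(1-\varepsilon_i)$. A tensor of degree less than $d$ has degree zero in one of its last $d$ factors, and $1-[0]$ vanishes in degree zero. Thus $\Theta F'=0$ in degrees at most $q$, and so $\Theta\simeq0$.

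Precompose $\Theta$ with the homomorphism $\delta\mapsto(a\delta,b\delta,\dots,b\delta)$, and follow it by summation of the factors. We obtain

$$\sum_{i=0}^d(-1)^{d-i}\binom di[a+ib]\simeq0.$$

The left side is the image of $X^a(X^b-1)^d$ under the linear map $X^j\mapsto[j]$, which is well defined modulo $X^n-1$. In that ring, $X-1$ is a multiple of $(X-1)^d$. Lemma 3 expresses it using $O(\log n)$ such polynomials. This proves the claim.

It follows that $\mathrm{id}\simeq[0]\alpha$. The latter maps into the subcomplex spanned by the zero tuples. There, a cycle of positive degree is the boundary of a multiple of the next zero tuple, and a boundary of degree zero vanishes. This gives $\beta$. Taking the union of the lists from the two cases makes them independent of $\psi$. $\square$

*Proof of Proposition 3.* For $s=1$, choose coset representatives. For $s>1$, induction gives $y$, as a sparse linear function of the data, with $v-y\in I_j$ for all $j<s$. Put $w=\pi_sv-\pi_sy$. Then $w\in I_jM$ for all $j<s$. It suffices to lift $w$ to $\bigcap_{j<s}I_j$ by a sparse map.

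Set $w_\emptyset=w$. For $J=\{j_1<\dots<j_q\}$, use Lemma 4 recursively to obtain $w_J\in C_q(J)$ with

$$\partial w_J=\sum_{i=1}^q(-1)^{i-1}w_{J\setminus\{j_i\}}.\tag{4}$$

For $q=1$, the right side is a boundary because $w\in I_{j_1}M$. For $q\ge2$, it is a cycle, since the terms of its boundary cancel in pairs. Each $w_J$ is a sparse linear function of $w$.

Define $\theta_J:C_q(J)\to M$ by

$$\theta_J\big(f\otimes(h^0,\dots,h^q)\big)=f\,\det\big[\,1,\ \tau_{j_1}(h^l),\ \dots,\ \tau_{j_q}(h^l)\,\big]_{l=0}^q.\tag{5}$$

Define $\eta_J:C_{q-1}(J)\to M$ in the same way, without the column of ones. Both maps are well defined, because translation by $h\in H_J$ multiplies the determinants by $\tau(h)$.

Expansion along the first column gives $\theta_J=\eta_J\partial$. On chains coming from $J\setminus\{j_i\}$, the column $\tau_{j_i}$ consists of ones, so $\eta_J=(-1)^{i-1}\theta_{J\setminus\{j_i\}}$ there. By (4) and induction,

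$$\theta_J(w_J)=\sum_{i=1}^q\theta_{J\setminus\{j_i\}}(w_{J\setminus\{j_i\}})=q!\,w.$$

Take $J=\{1,\dots,s-1\}$. Represent each coordinate of $C_{s-1}(J)$ by a fixed tensor $z^g\otimes(h^0,\dots,h^{s-1})$, and evaluate (5) in $R$ instead of $M$. Each determinant has at most $s!$ terms. It lies in every $I_j$ with $j<s$, because two of its columns coincide modulo $I_j$. Applying this map to $w_J/(s-1)!$ gives the required lift. $\square$

*Proof of Theorem 2.* Fix an eigenvalue $\lambda$ and apply Lemma 2 to $a-\lambda$. We obtain $s=O_r(1)$ subgroups $H_j\in\mathcal H$ and characters $\chi_j$ such that

$$\operatorname{Range}(A-\lambda I)=I_1\cap\dots\cap I_s.$$

For a coset $c$ of $H_j$, the vector $\chi_j\mathbf 1_c$ is a combination of characters that agree with $\chi_j$ on $H_j$. It is therefore a left eigenvector. By (3), every nonzero coordinate of $\pi_jv$ is a forced coset.

The algorithm finds all forced cosets by testing every character. It then considers each of the $O_r(1)$ possible tuples $(H_1,\dots,H_s)$. For every forced coset of each $H_j$, it actuates the nodes in the corresponding list for $\Sigma$.

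At most $(\log n)^{O_r(1)}\kappa$ nodes are actuated. The lists do not depend on the characters, so they contain the support of $y_\lambda=\Sigma(\pi_1v,\dots,\pi_sv)$ for every $\lambda$. Proposition 3 and Lemma 1(a), with $m=1$, show that $v$ is reachable. $\square$

### E. Proof of Theorem 3

Let $L$ be even. The symbol of $A+4I$ is $(z_1+z_2)(1+z_1^{-1}z_2^{-1})$. Hence the eigenspace $W$ for $-4$ is spanned by the vectors

$$(-1)^i\mathbf 1[i+j=a],\qquad(-1)^i\mathbf 1[i-j=b],\qquad a,b\in\mathbb Z_L.$$

By Lemma 1 and the symmetry of $A$, a target $v\in W$ is reachable from $S$ exactly when some $y$ supported in $S$ satisfies $v-y\perp W$.

View node $(i,j)$ as an edge from the left vertex $i+j$ to the right vertex $i-j$, carrying the signed flow $(-1)^iy_{ij}$. The condition $v-y\perp W$ prescribes the total flow at every vertex. Each even left vertex is joined to each even right vertex. We can therefore prescribe any supplies and demands of equal total on these vertices, and zero elsewhere: take a flow that meets them, and let $v$ be the orthogonal projection of the corresponding $y$ onto $W$.

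Suppose there are $N'$ terminals, each with a positive supply or demand. Call a set of terminals *balanced* if its supply equals its demand. The terminals in each component of a feasible flow are balanced. Conversely, any spanning tree of a balanced set carries a feasible signed flow. Thus $\mathrm{OPT}=N'-b^*$, where $b^*$ is the largest number of parts in a partition into balanced sets.

We reduce from maximum three-dimensional matching with each element in at most three triples. For some $\delta>0$, its optimum $\nu$ is NP-hard to approximate within $1-\delta$ [19], [20]. Let there be $T$ triples on the elements $0,\dots,N-1$, with element $e$ in $d_e\ge1$ triples. We may assume that some $d_e>1$. Take $L=2(N+T+1)$ and create:

- a supply $4^e$ for each element $e$;
- one extra supply $\sum_e(d_e-1)4^e$;
- a demand $4^e+4^{e'}+4^{e''}$ for each triple $\{e,e',e''\}$.

Sums of demands have no carries in base $4$. Hence a balanced part without the extra supply consists of disjoint triples together with exactly their elements. There are at most $\nu$ such parts. A maximum matching gives $\nu$ of them, and the remaining terminals form one more. Therefore $b^*=\nu+1$, and

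$$\mathrm{OPT}=N+T-\nu.$$

Each triple meets at most six others, so $T\le7\nu$. Also $N\le3T$, so $\mathrm{OPT}\le28\nu$. A $(1+\epsilon)$-approximation would determine $\nu$ within $28\epsilon\nu$, which is NP-hard for $\epsilon<\delta/28$. $\square$

## VI. Concluding Remarks

We identified two classes of systems on which minimal reachability is approximable, although their eigenvalues can have very large multiplicity. For every fixed two-dimensional periodic rule, the ratio is logarithmic, as it is for minimal controllability. For bounded-degree abelian networks, eigenvectors confined to cosets determine the optimum up to a polylogarithmic factor. These results concern feasibility and give no bound on input energy.

Two questions remain open. First, does every two-dimensional rule admit a constant-factor approximation? Example 1 shows that the bound $\kappa$ cannot certify one, while Theorem 3 excludes only ratios close to $1$. Second, what happens in three dimensions with several states per cell? Neither approximation theorem covers that case. The cokernel $Q$ in Proposition 2 can then be infinite-dimensional, and the forest argument no longer applies.
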